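# Lasso First or Garrote First? The Number of Tasks Needed by the Multi-level Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many tasks the alternating algorithm for the Multi-level Lasso needs to identify the relevant features when no task has enough data on its own. Consider Gaussian designs with $p$ features in ultra-high dimension, and let each task have a fraction $\alpha<1$ of the observations that the Lasso requires. The published algorithm, which begins with its Lasso step, has a sharp threshold at $p^{(1-\sqrt\alpha)^2}$ tasks. Above the threshold it recovers the relevant features exactly, although every separate Lasso fails. Below it, it selects none of them under any tuning, even without noise. If the same two steps are run in the opposite order, polylogarithmically many tasks suffice for polylogarithmic sparsity, and the sample size is optimal, constant included, at low signal-to-noise ratio. The main tool is a comparison of the entire Lasso path with Brownian motion.

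## 1. Introduction

We study variable selection in the situation that motivates multi-task regression: there are many related tasks, and each has too few observations to be solved alone. The Multi-level Lasso of Lozano & Świrszcz (2012) writes each coefficient as a global factor times a task-specific factor. It is fitted by alternating a Lasso step with a non-negative garrote step (Breiman, 1995), and its authors interpret the zeros of the global factor as a screening device. Since the objective is not convex, the quality of this screening depends on the algorithm.

The published algorithm has a peculiarity. It computes an initial least squares or ridge estimate of the task-specific factors, and then overwrites it in its first Lasso step. One could equally well pass that estimate to the garrote step first. We ask how much information the algorithm shares between tasks, and whether this depends on the order of the steps.

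For illustration, let the tasks be noiseless and share $s=\lceil\log p\rceil$ coefficients of equal magnitude. The Lasso needs about $2s\log p$ observations (Wainwright, 2009). Give each task a quarter of that number. We show that the published order needs $p^{1/4+o(1)}$ tasks, whereas the opposite order succeeds with $\log^2p$ tasks. Our theorems cover noise, unequal coefficients and partially shared supports. Along the way we find the exact exponent of the probability that a weak relevant feature appears anywhere on a Lasso path.

The penalty is also known as the group bridge (Huang et al., 2009) and the hierarchical Lasso (Zhou & Zhu, 2010), where a similar alternation is used. Wang et al. (2014) generalize it. The statistical guarantees we know for this penalty concern minimizers of the objective, and not the iterates of this alternation. Savings proportional to the number of tasks are known for the convex multi-task Lasso (Obozinski et al., 2011; Wang et al., 2013).

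The closest precedents for our first threshold are the comparison of separate and joint thresholding of normal means by Kolar et al. (2011), and the voting schemes of Amiraz et al. (2022) and Fonseca & Nadler (2023). The Gaussian tail exponent $(1-\sqrt\alpha)^2$ is familiar from such work, where each site holds a nearly unbiased Gaussian estimate. Here the local estimates are Lasso fits made almost entirely of irrelevant features, the garrote reuses the data that produced them, and the negative result must hold for all tuning parameters at once. Our second theorem builds on the idea of screening by marginal correlations (Fletcher et al., 2009; Kolar & Liu, 2012). Yuan & Lin (2007) analyze the garrote with a ridge initial estimate in fixed dimension.

## 2. Problem Formulation: Two Orders of Alternation

Consider $K$ tasks

$$Y^{(k)}=X^{(k)}\bar\beta^{(k)}+\sigma_k\epsilon^{(k)},\qquad \|\bar\beta^{(k)}\|_2^2+\sigma_k^2=1,$$

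where all entries of $X^{(k)}\in\mathbf R^{n\times p}$ and $\epsilon^{(k)}\in\mathbf R^n$ are independent standard Gaussians. The responses have unit variance, and $\sigma_k=0$ is allowed. Write $\beta_i=(\beta_i^{(1)},\dots,\beta_i^{(K)})$. Let $R=\{i:\bar\beta_i\neq0\}$ be the set of *relevant* features, $r=|R|$ and $L=\log p$. We let $p\to\infty$ in the ultra-high-dimensional setting customary for screening (Fan & Lv, 2008):

**(A)** $L=o(n)$, $\;n=p^{o(1)}$, $\;1\le r\le n/2$, and $K\le p^{C_0}$ for a constant $C_0$.

All $o(1)$ terms are uniform over features and tasks, and "w.h.p." means with probability tending to one. Within a task we omit the index $k$, and write $y$ for the response and $x_j$ for the columns. Unmarked vector norms are Euclidean. For a matrix, $\|E\|_\infty$ is the largest absolute row sum. The standard Gaussian tail is denoted by $\bar\Phi$.

### 2.1. The Objective and the Algorithms

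For $\lambda_1,\lambda_2>0$ and $\theta\ge0$, the Multi-level Lasso objective is

$$\Psi(\theta,\gamma)=\frac12\sum_{k=1}^K\Big\|Y^{(k)}-\sum_{i=1}^p\theta_i\gamma_i^{(k)}x_i^{(k)}\Big\|^2+\lambda_1\|\theta\|_1+\lambda_2\|\gamma\|_1 .$$

The *Lasso step* minimizes $\Psi$ over $\gamma$, and the *garrote step* minimizes it over $\theta\geq0$.

**Lasso-first** (Algorithm 1 of Lozano & Świrszcz, 2012). Start from $\theta(0)=\mathbf 1$. Each round is a Lasso step followed by a garrote step.

**Garrote-first.** In each task, start from the ridge estimate

$$\gamma(0)=\frac{p+\mu}{n}X^T(XX^T+\mu I)^{-1}y,$$

for any $\mu\ge0$. Each round is a garrote step followed by a Lasso step. The prefactor merely rescales $\lambda_1$ and $\lambda_2$.

After round $m$ the estimate is $\beta_i(m)=\theta_i(m)\gamma_i(m)$, and feature $i$ is *selected* if $\beta_i(m)\neq0$. Our selection results hold for all $m\ge1$, so the stopping rule plays no role.

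### 2.2. Basic Properties of the Two Steps

Neither step increases $\Psi$. If $\theta_i=0$, the Lasso step returns $\gamma_i=0$. If $\gamma_i=0$, the garrote step returns $\theta_i=0$. Hence *a discarded feature never returns*.

Almost surely the columns of each design are in general position. For every subset of columns and every $\lambda>0$, the Lasso then has a unique solution, with at most $n$ nonzero entries (Tibshirani, 2013). Its scaled residual $u=(y-X\gamma)/\lambda$ is the Euclidean projection of $y/\lambda$ onto the polytope $\{u:|\langle x_j,u\rangle|\le1\text{ for the columns used}\}$. Moreover,

$$\|\gamma\|_1=\langle u,X\gamma\rangle\le\langle u,y\rangle.\tag{1}$$

For the garrote step, stack the vectors $\gamma_i^{(k)}x_i^{(k)}$ into $Z_i$ and the responses into $Y$. Put $G=Z^TZ$ and $h=Z^TY$. Suppose that $G_{RR}$ is invertible and that

$$\theta_R:=G_{RR}^{-1}(h_R-\lambda_1\mathbf 1)>0,\qquad h_j-G_{jR}\theta_R<\lambda_1\quad(j\notin R).\tag{2}$$

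By the optimality conditions, $(\theta_R,0)$ is then the unique output of the step.

### 2.3. Two Measures of Signal Strength

For $i\in R$ define

$$\alpha_i^{(k)}=\frac{n(\bar\beta_i^{(k)})^2}{2L},\qquad \pi_i^{(k)}=p^{-\left(1-\sqrt{\alpha_i^{(k)}}\right)^2},$$

$$\Lambda_i=\sum_k\pi_i^{(k)},\qquad S_i=n\|\bar\beta_i\|^2,\qquad S=\min_{i\in R}S_i .$$

We will see that $\Lambda_i$ is, up to a factor $p^{o(1)}$, the expected number of tasks that pick up feature $i$ unaided. It governs Lasso-first. The total energy $S_i$ governs Garrote-first. For Lasso-first we assume that every coefficient is below the single-task threshold:

**(B)** $\alpha_i^{(k)}\le\alpha_0$ for all $i,k$ and a constant $\alpha_0<1$. We put $\omega=(1-\sqrt{\alpha_0})^2$.

## 3. Theoretical Guarantees

We use two standard tail bounds. The singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ lie in $\sqrt a\pm(\sqrt b+t)$, except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001). Each of the events $\chi_a^2\ge a+2\sqrt{at}+2t$ and $\chi_a^2\le a-2\sqrt{at}$ has probability at most $e^{-t}$ (Laurent & Massart, 2000).

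### 3.1. A Single Lasso Path

The first step of Lasso-first consists of $K$ separate Lassos. The following comparison handles all values of their tuning parameter at once.

**Proposition 1.** *Let $D\subset\mathbf R^n$ be nonempty, closed and convex, fix $y$, and let $u(\lambda)$ be the projection of $y/\lambda$ onto $D$. If $w\sim N(0,I_n)$, then for $a,\lambda_0>0$,*

$$\mathbf P\Big(\sup_{\lambda\ge\lambda_0}|\langle w,u(\lambda)\rangle|>a\Big)\le4\bar\Phi\big(a/\|u(\lambda_0)\|\big).$$

*Proof.* Let $\lambda>\lambda'$, $u=u(\lambda)$ and $u'=u(\lambda')$. Monotonicity of the projection gives $\langle y,u'-u\rangle\ge0$. Its variational inequality gives $\langle u-y/\lambda,u'-u\rangle\ge0$. Hence $\langle u,u'\rangle\ge\|u\|^2$, and in particular $\|u'\|\ge\|u\|$.

Let $B$ be a standard Brownian motion. The process $\langle w,u(\lambda)\rangle$ has the same variances as $B(\|u(\lambda)\|^2)$, and covariances at least as large. By Slepian's inequality (Slepian, 1962), its supremum is stochastically no larger than that of $B$ on $[0,\|u(\lambda_0)\|^2]$. Apply the reflection principle to each sign. ∎

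Here is a consequence that holds for all $n$ and $p$. An irrelevant feature $j$ is active at $\lambda$ exactly when $|\langle x_j,u(\lambda)\rangle|>1$, where $u$ is computed without $j$. It is therefore at most twice as likely to be active at some $\lambda\ge\lambda_0$ as at $\lambda_0$ itself. Thus the whole path visits at most $2n$ distinct irrelevant features in expectation.

We now turn to relevant features. A feature is *on the path* if it is active for some $\lambda>0$.

**Proposition 2.** *Assume (A) and (B), and fix a task and $i\in R$.*

1. *Feature $i$ is on the path with probability at most $p^{o(1)}\pi_i$.*
2. *Feature $i$ and some other relevant feature are both on the path with probability at most $p^{-\omega+o(1)}\pi_i$.*
3. *For a constant $M$, the probability that $M$ or more relevant features are on the path is $O(p^{-C_0-2})$.*

*Let $\gamma$ be the solution at a deterministic $\lambda\in(0,1]$.*

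4. *The probability that $i$ is the only active relevant feature and $\gamma_i\langle x_i,y\rangle<0$ is at most $p^{-1+o(1)}$.*
5. $\mathbf P(\gamma_i\langle x_i,y\rangle\ge1/n)\ge p^{-o(1)}\pi_i$.

*Proof.* Fix an integer $M>(C_0+3)/\omega$. Call an event *negligible* if its probability is $O(p^{-C})$ for every $C$.

*A regular event.* For $J\subset R$ with $|J|\le M$, put $y_J=y-X_J\bar\beta_J$. It has law $N(0,v_JI)$, where $v_J=1-\|\bar\beta_J\|^2=1-o(1)$. Since $L=o(n)$, outside a negligible event,

$$\|x_j\|=(1+o(1))\sqrt n\ \text{ for all }j,\qquad\|y_J\|=(1+o(1))\sqrt n\ \text{ for all such }J.\tag{3}$$

Define $\rho$ by $2(p-r)\bar\Phi(\rho+1)=n^2$, so that $\rho\sim\sqrt{2L}$. For a fixed unit vector $u$, we have $\max_{j\notin R}|\langle x_j,u\rangle|<\rho+1$ with probability at most $e^{-n^2}$. The sphere has a $1/(2\sqrt n)$-net with at most $(5\sqrt n)^n$ points. Together with $\|x_j\|\le2\sqrt n$, this shows that outside a negligible event,

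$$\max_{j\notin R}|\langle x_j,u\rangle|\ge\rho\|u\|\qquad\text{for all }u.\tag{4}$$

Let $u_J(\lambda)$ be the scaled residual of the Lasso on the columns $R^c\cup J$. Under (4), $\|u_J(\lambda)\|\le1/\rho$ for all $J$ and $\lambda$.

*Parts 1–3.* Say that $j\in R\setminus J$ *cuts* $J$ if $|\langle x_j,u_J(\lambda)\rangle|>1$ for some $\lambda$. The variables $(y,X_{R^c},X_J)$ determine $u_J$, and conditionally on them

$$x_j\sim N\big(\bar\beta_jy_J/v_J,\ (1-\bar\beta_j^2/v_J)I\big).\tag{5}$$

They also determine whether (4) and the bound on $\|y_J\|$ hold. When both hold, the mean in (5) has norm $b=(\sqrt{\alpha_j}+o(1))\sqrt{2L}<\rho$. It contributes at most $b/\rho$ to $|\langle x_j,u_J(\lambda)\rangle|$. Letting $\lambda_0\to0$ in Proposition 1, the conditional probability that $j$ cuts $J$ is at most

$$4\bar\Phi(\rho-b)\le p^{o(1)}\pi_j .$$

Call a sequence $(j_1,\dots,j_m)$ a *chain* if each term cuts the set of its predecessors. By successive conditioning, for $m\le M$,

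$$\mathbf P\big((j_1,\dots,j_m)\text{ is a chain, and (3), (4) hold}\big)\le p^{o(1)}\pi_{j_1}\cdots\pi_{j_m}.\tag{6}$$

If no feature cuts $J$, then for every $\lambda$ the solution on $R^c\cup J$ satisfies the optimality conditions of the full Lasso. So a chain that cannot be extended contains every relevant feature on the path.

We have $\sum_{j\in R}\pi_j\le p^{-\omega+o(1)}$. By (6), a chain of length $M$ exists with probability $O(p^{-C_0-2})$, which proves part 3. Summing (6) over shorter chains that contain $i$ proves part 1. Restricting this sum to lengths at least two proves part 2. The error terms are absorbed because $\pi_i\ge1/p$ and $\omega\le1$.

*Part 4.* Let $\gamma^0$ be the solution on $R^c$, let $u=u_\emptyset(\lambda)$, and let $f$ be the Lasso objective. On the event in question, convexity of the loss and (1) give

$$f(\gamma)\ge f(\gamma^0)+\lambda\big(|\gamma_i|-\gamma_i\langle x_i,u\rangle\big).$$

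Hence $\operatorname{sign}(\gamma_i)\langle x_i,u\rangle\ge1$. Write $u=ay+u^\perp$ with $u^\perp\perp y$. By (1), $a\ge0$. Since $\gamma_i\langle x_i,y\rangle<0$, we obtain $|\langle x_i,u^\perp\rangle|\ge1$. By (4) and (5), this inner product is conditionally a centered Gaussian with variance at most $\rho^{-2}$. The claim follows from $2\bar\Phi(\rho)=p^{-1+o(1)}$.

*Part 5.* Let $\gamma'$ be the solution on $R^c\cup\{i\}$, and put $\xi_j=\langle x_j,y\rangle/\|y\|$. First work under the law $\mathbf P_0$ in which $x_i$ is replaced by an independent standard Gaussian vector, with $(y,X_{R^c})$ unchanged. By (1) and (4),

$$\|\gamma'\|_1\le\|y\|/\rho,\qquad\sum_j\gamma_j'\xi_j\ge\|y\|-1/\rho .$$

Thus w.h.p.

$$\sum_j\big(\gamma_j'\xi_j-(\rho-1)|\gamma_j'|\big)\ge(\|y\|-1)/\rho\ge1 .$$

At most $n$ terms are nonzero. So w.h.p. at least one of the events

$$\mathcal E_j=\{\gamma_j'\xi_j\ge1/n,\ \ |\xi_j|\ge\rho-1,\ \ x_j\text{ and }y\text{ satisfy (3)}\}$$

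occurs. Under $\mathbf P_0$ the columns are exchangeable and sign-symmetric. Therefore $\mathbf P_0(\mathcal E_i,\ \bar\beta_i\xi_i\ge0)\ge1/(4p)$. On this event, the log-likelihood ratio of the true law (5) to $\mathbf P_0$ is

$$-\frac n2\log(1-\bar\beta_i^2)+\frac{2\bar\beta_i\langle x_i,y\rangle-\bar\beta_i^2(\|x_i\|^2+\|y\|^2)}{2(1-\bar\beta_i^2)}\ \ge\ \big(2\sqrt{\alpha_i}-\alpha_i-o(1)\big)L .$$

Hence $\mathbf P(\mathcal E_i)\ge p^{-o(1)}\pi_i$. On $\mathcal E_i$, feature $i$ cuts $\emptyset$. If moreover $\gamma\ne\gamma'$, then some $(i,j)$ is a chain, which by (6) has probability at most $p^{-\omega+o(1)}\pi_i$. Subtracting this, and using $\|y\|\ge1$, proves part 5. ∎

### 3.2. Lasso-first

We first give a condition under which later rounds cannot lose a relevant feature. Let $\hat\beta$ be the oracle estimate obtained by least squares on $R$ in each task. Let $\Psi_0$ be the value of the loss term of $\Psi$ at $\hat\beta$.

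**Proposition 3.** *Assume (A) and $S\ge L$. W.h.p. the following holds for either algorithm. If at some step $\theta$ vanishes outside $R$ and $\Psi\le\Psi_0+\eta S$ with $\eta<1/100$, then from that step on the selected set is $R$, and $n\|\beta-\hat\beta\|_F^2\le50\eta S$.*

*Proof.* W.h.p. every $X_R^{(k)}$ has least singular value at least $\sqrt n/5$. Given such designs, $\sqrt n\langle\hat\beta_i-\bar\beta_i,\bar\beta_i/\|\bar\beta_i\|\rangle$ is a centered Gaussian with variance at most $25$. Since $\log r=o(S)$, w.h.p. $n\|\hat\beta_i\|^2\ge S/2$ for all $i\in R$.

All later iterates vanish outside $R$, so they satisfy

$$\Psi_0+\frac n{50}\|\beta-\hat\beta\|_F^2\le\Psi\le\Psi_0+\eta S .$$

This gives the error bound, which rules out $\beta_i=0$ for $i\in R$. ∎

**Theorem 1.** *Assume (A) and (B), and run Lasso-first.*

*(a) For each $i\in R$, the probability that there exist $\lambda_1,\lambda_2>0$ and $m\ge1$ for which $i$ is selected is at most $p^{o(1)}\Lambda_i$.*

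*(b) Let $Q=1+K/p$, and suppose that $\min_{i\in R}\Lambda_i\ge p^\delta Q$ for a fixed $\delta>0$. Take $\lambda_1=p^{\delta/2}Q$ and any deterministic $\lambda_2\in(0,1/K]$. Then w.h.p. the selected set equals $R$ for all $m\ge1$, and*

$$\sup_{m\ge2}\|\beta(m)-\hat\beta\|_F\le p^{-\delta/4+o(1)}\min_{i\in R}\|\bar\beta_i\| .$$

For $K\le p$ the two parts match: the transition occurs at $\min_i\Lambda_i=p^{o(1)}$. On both sides of it, part 3 of Proposition 2 shows that w.h.p. no task has more than a constant number of relevant features on its entire Lasso path.

*Proof.* (a) A selected feature must be active in some task after the first Lasso step. Sum part 1 of Proposition 2 over the tasks.

(b) Consider the first Lasso step. The tasks are independent, so by Proposition 2 the following hold w.h.p. for all $i\in R$:

- Feature $i$ is active in at most $p^{o(1)}\Lambda_i$ tasks.
- It is active together with another relevant feature in at most $p^{-\omega+o(1)}\Lambda_i$ tasks.
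- It is the only active relevant feature, with $\gamma_i\langle x_i,y\rangle<0$, in at most $p^{o(1)}Q$ tasks.
- It satisfies $\gamma_i\langle x_i,y\rangle\ge1/n$ in at least $p^{-o(1)}\Lambda_i$ tasks.

The first three statements follow from Markov's inequality with a factor $n^2=p^{o(1)}$, and the last from Chernoff's bound.

By exchangeability, a given irrelevant feature is active in a given task with probability at most $n/(p-r)$. A sum $N$ of independent indicators satisfies $\mathbf P(N\ge t)\le2^{-t}$ for $t\ge6\,\mathbf EN$. Hence w.h.p. every irrelevant feature is active in at most $p^{o(1)}Q$ tasks.

By (1), (3) and (4), w.h.p. every task has $\|\gamma\|_1\le\sqrt n$ and $\|x_j\|,\|y\|\le2\sqrt n$. A task in which a feature $i$ is active thus contributes at most $4n^2$ to each of $|h_i|$ and $\sum_j|G_{ij}|$, and the other tasks contribute nothing. A task with $\gamma_i\langle x_i,y\rangle\ge1/n$ contributes at least $1/n$ to $h_i$ and at least $1/(4n^3)$ to $G_{ii}$. For $i\in R$, negative contributions to $h_i$ arise only in the second and third cases above. Consequently, with the equalities holding as two-sided estimates,

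$$h_i=p^{o(1)}\Lambda_i,\qquad G_{ii}=p^{o(1)}\Lambda_i,\qquad\sum_{j\in R\setminus\{i\}}|G_{ij}|\le p^{-\omega+o(1)}\Lambda_i\qquad(i\in R).$$

Divide row $i$ of the linear system in (2) by $G_{ii}$. It becomes $(I+E)\theta_R=t$, with $\|E\|_\infty\le p^{-\omega+o(1)}$ and $t_i=(h_i-\lambda_1)/G_{ii}=p^{o(1)}$. The system is therefore invertible, and $\theta_i=p^{o(1)}>0$ for all $i\in R$. For $j\notin R$,

$$h_j-G_{jR}\theta_R\le p^{o(1)}Q<\lambda_1 .$$

So (2) holds, and round one selects exactly $R$.

The next Lasso step does at least as well as the choice $\gamma_i=\hat\beta_i/\theta_i$ for $i\in R$. W.h.p. $\|\hat\beta^{(k)}\|\le10$ for all $k$, so after this step

$$\Psi\le\Psi_0+p^{o(1)}(\lambda_1+\lambda_2K)\le\Psi_0+p^{\delta/2+o(1)}Q .$$

Finally, the tasks with $\alpha_i^{(k)}\le\delta^2/16$ contribute at most $Kp^{-1+\delta/2}\le\Lambda_i/2$ to $\Lambda_i$. There are therefore at least $\Lambda_i/2$ other tasks, and $S_i\ge L\delta^2\Lambda_i/16\ge p^\delta Q$ for large $p$. Proposition 3 applies with $\eta=p^{-\delta/2+o(1)}$. ∎

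### 3.3. Garrote-first

In the opposite order, the tasks are pooled before any feature is discarded.

**Theorem 2.** *Assume (A), and suppose that for a fixed $\delta>0$,*

$$S\ge(2+\delta)L,\qquad K+r^2=o(S).$$

*Run Garrote-first with $\lambda_1=\tau S$, where $\tau\in(2/(2+\delta),1)$ is fixed. Then w.h.p., for all sufficiently small $\lambda_2>0$, the selected set equals $R$ for all $m\ge1$. Moreover, $\limsup_m\|\beta(m)-\hat\beta\|_F\to0$ as $\lambda_2\to0$.*

*Proof.* Since $rS\le\sum_iS_i\le nK$, we have $r=o(n)$. Thus w.h.p., in every task, all column norms and all singular values of $(X_R,\epsilon)$ are $(1+o(1))\sqrt n$. The marginal estimate $c=X^Ty/n$ then satisfies $\|c_R^{(k)}-\bar\beta_R^{(k)}\|=o(1)$. Let $G,h$ be the garrote quantities for $\gamma=c$, and let $\hat G$ be the Gram matrix on $R$ for $\gamma=\hat\beta$.

*Step 1: diagonal dominance.* We claim that w.h.p. $h_i=(1+o(1))S_i$ for all $i\in R$, and that both $G_{RR}$ and $\hat G$ have the form

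$$\operatorname{diag}(S_i)(I+E),\qquad\|E\|_\infty=o(1).\tag{7}$$

The sum $n\|c_i-\bar\beta_i\|^2$ over tasks has mean and variance $O(K)$. By Chebyshev's inequality and $rK/S^2\to0$, w.h.p. it is $o(S)$ for all $i\in R$. Conditionally on the designs, the same argument applies to $n\|\hat\beta_i-\bar\beta_i\|^2$. This settles $h_i=n\|c_i\|^2$ and the diagonal entries.

For the off-diagonal entries, sums over $j$ run through $R\setminus\{i\}$. If random variables $U_{ij}$ satisfy $\sum_j\mathbf EU_{ij}^2=O(S_i)$, then Cauchy–Schwarz gives

$$\mathbf E\sum_{i\in R}\Big(S_i^{-1}\sum_j|U_{ij}|\Big)^2=O(r^2/S)\to0.\tag{8}$$

To treat $G$, condition on $(y,c_R)$ in every task. Decomposing the columns along $y$ and its orthogonal complement gives

$$\langle x_i,x_j\rangle=n^2c_ic_j/\|y\|^2+W_{ij}.$$

Here $W$ is an independent Wishart matrix with $n-1$ degrees of freedom and scale $I-\bar\beta_R\bar\beta_R^T$. For $i\ne j$, the entry $W_{ij}$ has mean $-(n-1)\bar\beta_i\bar\beta_j$ and variance at most $2n$. The conditional variances of the $G_{ij}$ therefore sum over $j$ to at most $2n\sum_k(c_i^{(k)})^2\|c_R^{(k)}\|^2=O(S_i)$, and (8) controls the fluctuations.

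For the conditional means, use $|c_ic_j-\bar\beta_i\bar\beta_j|\le|c_i||c_j-\bar\beta_j|+|c_i-\bar\beta_i||\bar\beta_j|$ within each task, followed by Cauchy–Schwarz. Their absolute values sum over $j$ to at most

$$o(1)\,n\|c_i\|^2+2n\|c_i\|\,\|c_i-\bar\beta_i\|=o(S_i).$$

To treat $\hat G$, put $A=X_R^TX_R$ in each task. With task indices suppressed,

$$\hat G_{ij}=\sum_kA_{ij}\bar\beta_i\bar\beta_j+\sum_k\sigma^2A_{ij}(A^{-1})_{ij}+\sum_kA_{ij}\big(\hat\beta_i\hat\beta_j-\mathbf E[\hat\beta_i\hat\beta_j\mid X]\big).$$

For $i\ne j$ we have $\mathbf EA_{ij}=0$ and $\mathbf EA_{ij}^2=n$, so (8) applies to the first sum. The second has absolute row sums at most $\sum_k\|A\|_{\rm op}\|A^{-1}\|_{\rm op}=O(K)$. For the third, restrict to the event that $A\succeq nI/2$ in every task. On it,

$$\operatorname{Var}(\hat\beta_i\hat\beta_j\mid X)=O\big((\bar\beta_i^2+\bar\beta_j^2+1/n)/n\big).$$

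The second moments thus sum over $j$ to $O(rS_i/n+K)=O(S_i)$, and (8) applies again. This proves (7).

*Step 2: the first garrote step.* Suppose first that $\gamma(0)=c$. By Step 1, the candidate in (2) satisfies

$$\theta_i=1-\lambda_1/S_i+o(1)\in[(1-\tau)/2,\,2].\tag{9}$$

Its residual in a task is $e=\sum_{i\in R}(\bar\beta_i-\theta_ic_i)x_i+\sigma\epsilon$. Since $|1-\theta_i|\le1$, the singular value bounds give $\|e\|\le(1+o(1))\sqrt n$. For $j\notin R$,

$$h_j-G_{jR}\theta_R=\frac1n\sum_k\langle x_j,y\rangle\langle x_j,e\rangle\le\frac1{4n}\sum_k\langle x_j,y+e\rangle^2 .$$

Given the relevant columns and the noise, the right side is stochastically at most $(1+o(1))\chi_K^2$. Apply the chi-square bound with $t=L+\sqrt L$, and take a union bound over $j$. W.h.p. all these quantities are at most $2L+o(S)$. This is below $\lambda_1$ by a margin of order $S$, so (2) holds.

Now consider the ridge estimate. W.h.p. all singular values of every $X^{(k)}$ lie in $\sqrt p\pm2\sqrt n$. Hence $\gamma(0)$ differs from $c$ by at most $p^{-1/2+o(1)}$ in each entry. The entries of $G$ and $h$ are at most $Kp^{o(1)}$ in absolute value, and they change by at most $Kp^{-1/2+o(1)}$. By (7), each entry of the candidate $\theta_R$ changes by at most $p^{-1/2+o(1)}$, so each $h_j-G_{jR}\theta_R$ changes by $o(S)$. Thus (2) and (9) remain valid.

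*Step 3: later rounds.* Fix data for which the preceding conclusions and Proposition 3 hold. Put $z_i=\lambda_1\theta_i/S_i$ and $\bar z=\max_{i\in R}z_i$. By (9), initially $\bar z\le0.3$.

Consider the iteration on $R$ with $\lambda_2=0$. Its Lasso step returns $\gamma_i=\hat\beta_i/\theta_i$. Its garrote step multiplies $\theta_i$ by $a_i$, where $a\ge0$ minimizes

$$\tfrac12(a-\mathbf 1)^T\hat G(a-\mathbf 1)+\lambda_1\sum_{i\in R}\theta_ia_i .$$

By (7), the unconstrained minimizer is $a=\mathbf 1-(I+E)^{-1}z$, which satisfies $|a_i-1+z_i|\le\bar z/2$. It is positive, so it is also the constrained minimizer. The new values satisfy

$$0<z_ia_i\le z_i(1-z_i+\bar z/2)\le\bar z(1-\bar z/2).$$

Hence $\theta_R$ stays positive and tends to zero. For any $\eta\in(0,1/100)$, we have $\lambda_1\|\theta\|_1<\eta S/2$ after finitely many rounds.

Both subproblems on $R$ are strongly convex near these finitely many iterates, so their solutions depend continuously on the inputs and on $\lambda_2\ge0$. For small $\lambda_2>0$, the actual algorithm therefore selects $R$ in these rounds and reaches $\Psi\le\Psi_0+\eta S$. Proposition 3 covers all remaining rounds. Since $\eta$ is arbitrary, it also gives the last assertion. ∎

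Both positive results use a small $\lambda_2$. They concern the set of relevant features and the approximation of the oracle estimate, and make no claim about exact zeros within a relevant row.

## 4. Consequences for Two Coefficient Models

### 4.1. Coefficients of Equal Magnitude

Let each task have $s$ nonzero coefficients of magnitude $b$, with arbitrary signs. Let each relevant feature occur in $d=Ks/r$ tasks. Take $n\sim2\alpha L/b^2$ with $\alpha\in(0,1)$ fixed. Without noise this reads $n\sim2\alpha s\log p$.

**Corollary 1.** *Assume (A), and let $K=p^{\kappa+o(1)}$.*

1. *If $\sqrt\alpha+\sqrt\kappa<1$, then w.h.p. Lasso-first selects no relevant feature, whatever the tuning.*
2. *If $\sqrt\alpha+\sqrt\kappa>1$, then suitably tuned Lasso-first w.h.p. selects exactly $R$.*
3. *If $\liminf\alpha d>1$, $r=o(sL)$ and $r^2=o(dL)$, then suitably tuned Garrote-first w.h.p. selects exactly $R$.*

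*Proof.* Here $\Lambda_i=p^{\kappa-(1-\sqrt\alpha)^2+o(1)}$ and $S\sim2\alpha dL$. Apply Theorems 1 and 2, with a union bound over $R$ for the first part. ∎

In particular, any $p^{o(1)}$ number of tasks fails to save Lasso-first a constant fraction of the observations. Garrote-first saves a factor $d$ under the stated conditions.

This factor is optimal when $\sigma^2=1-sb^2\to1$. Place the relevant rows uniformly at random. Given the designs, the responses carry at most $\frac{nK}2\log(1/\sigma^2)=(1+o(1))rS/2$ nats about $R$, while $\log\binom pr=(1-o(1))rL$. By Fano's inequality, any method that recovers $R$ w.h.p. needs $\alpha d\ge1-o(1)$.

### 4.2. Random Coefficients

Lozano & Świrszcz (2012) draw Gaussian coefficients in their simulations. Such coefficients help Lasso-first, because occasional large values make a feature visible in a single task. Let the tasks be noiseless, with the $\bar\beta_R^{(k)}$ independent and uniform on the unit sphere. Let $n\sim\nu r$ for a fixed $\nu>2$.

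**Corollary 2.** *Assume (A), and let $K=p^{\kappa+o(1)}$ with $\kappa<1/\nu$. If $\kappa<1/(1+\nu)$, then w.h.p. Lasso-first selects no relevant feature, whatever the tuning. If $\kappa>1/(1+\nu)$, then suitably tuned Lasso-first w.h.p. selects exactly $R$.*

*Proof.* Since $L=o(r)$, the tail of a spherical coordinate gives $\mathbf P(\alpha_i^{(k)}\ge a^2)=p^{-a^2/\nu+o(1)}$ for fixed $a$. Hence (B) holds w.h.p.

The function $a^2/\nu+(1-a)^2$ has minimum $1/(1+\nu)$, attained at $a_*=\nu/(1+\nu)$. Discretizing $a\in[0,1]$ and applying Markov's inequality gives $\sum_i\Lambda_i\le p^{\kappa-1/(1+\nu)+o(1)}$ w.h.p.

If $\kappa>1/(1+\nu)$, Chernoff's bound shows that w.h.p. every $i\in R$ has $p^{\kappa-a_*^2/\nu+o(1)}$ tasks with $\alpha_i^{(k)}\ge a_*^2$. Thus $\Lambda_i\ge p^{\kappa-1/(1+\nu)-o(1)}$. In both cases, apply Theorem 1 conditionally on the coefficients. ∎
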